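\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmq}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title[Approximate controllability with undelayed odd memory]{Approximate controllability of the impulsive semilinear heat equation with undelayed odd memory of small power growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove approximate controllability, from any open set and in any dimension, for a semilinear heat equation with non-instantaneous impulses and an unbounded nonlinear memory $\int_0^tM(t,s)g(x,y(s))\,ds$ that carries no delay. The kernel is an exponential polynomial in $t-s$ near the final time. Up to a bounded term, $g$ is odd and $|\partial_yg|\le C(1+|y|)^{\beta-1}$, with $\beta$ below an explicit bound: $1/2$ for a constant kernel and $1/4$ for a single exponential. The control is a Thue--Morse sequence of large pulses whose traces in the memory cancel. Oddness cannot be omitted. In an explicit example with a space-dependent coefficient, replacing $g$ by $|g|$ destroys approximate controllability, and a small delay $r$ restores it only at a cost between $e^{c/r}$ and $e^{C/r}$ for a fixed target.
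\end{abstract}
\maketitle

\section{Introduction}

Many diffusion processes depend on their own past and are interrupted from time to time by external actions. An interruption that lasts for a whole interval is called a non-instantaneous impulse \cite{HO}. A guiding principle in the work of Leiva and his collaborators is that impulses, delays and memory should not destroy controllability.

Leiva, Zouhair, Entekhabi and Delgado \cite{LZED} confirmed this principle for a semilinear heat equation on an interval; see \cite{GL} for instantaneous impulses. They use the method of Bashirov and Ghahramanlou \cite{BG}, in which a control of the linear equation is applied during a short final interval. Such a control makes the state very large before bringing it to the target. The argument succeeds because the memory in \cite{LZED} is also \emph{delayed}, by some $r>0$, so that it does not see the large values before the final time. In the usual hereditary models there is no such delay. We ask whether it can be removed.

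Without memory, approximate controllability holds for globally Lipschitz reactions \cite{FPZ}. It also holds for several classes of linear memory terms \cite{BI,HP,ZG}. Null controllability from a fixed region generally fails \cite{GI,HP,SV}, and is recovered for kernels that vanish exponentially at the final time or with moving controls \cite{CZZ}; see the survey \cite{CCEM}. To our knowledge, no earlier result gives approximate controllability from a fixed subregion for a nonlinear, undelayed memory of power growth whose kernel does not vanish at the final time.

Let $\Omega\subset\R^d$ be a smooth bounded connected open set and let $\theta\subset\Omega$ be open and nonempty. We consider
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&y_t-\Delta y=\one_\theta u+\int_0^tM(t,s)\,g(x,y(s-r))\,ds\\
&\hspace{22mm}+f_0(x,y)+f(t,y(t-r_0),u)&&\text{in }\textstyle\bigcup_{i=0}^N(s_i,t_{i+1}]\times\Omega,\\
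&y=0&&\text{on }\textstyle\bigcup_{i=0}^N(s_i,t_{i+1}]\times\partial\Omega,\\
&y=G_i(t,y,u)&&\text{in }(t_i,s_i]\times\Omega,\ 1\le i\le N,\\
&y=h&&\text{in }[-r_0,0]\times\Omega,
\end{aligned}\right.
\end{equation}
where $0=s_0<t_1\le s_1<\dots\le s_N<t_{N+1}=T$, $r_0>0$ and $0\le r\le r_0$. The system of \cite{LZED} has $d=1$, $f_0=0$, $g=g(y)$ and $r=r_0$. Here the reaction $f_0$ is odd and Lipschitz, and the delayed term $f$ is bounded in $u$ but may grow arbitrarily fast in the state.

Our main result, Theorem \ref{main}, is that \eqref{sys} is approximately controllable for $r=0$ when $g$ is odd, up to a bounded term, and its growth is suitably related to the kernel. The precise conditions are in Section \ref{sec2}. For any bounded $b$ they cover the memory terms
\[
b(x)\int_0^t|y|^{\beta-1}y\,ds\quad(0<\beta<\tfrac12),\qquad
b(x)\int_0^te^{-\mu(t-s)}|y|^{\beta-1}y\,ds\quad(0<\beta<\tfrac14).
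\]
They also cover every exponential polynomial kernel when $\beta$ is small enough, and every smooth convolution kernel when $g$ is an odd power of $\operatorname{arsinh}y$. In the two displayed cases with $b=\pm1$, the memory term itself can be steered approximately to a second, independent target (Theorem \ref{full}).

One might expect a sublinear term to be harmless for general reasons. Theorem \ref{parity} shows that this is false. For the kernel $M=1$ we exhibit an odd $g(x,y)$ covered by Theorem \ref{main} such that the equation with $|g|$ is not approximately controllable. For $g$, a single control works for all sufficiently small delays. For $|g|$, the logarithm of the cost of approaching a fixed target is of exact order $1/r$.

The proof follows Coron's return method \cite{Co,CGR}. We construct a very large approximate trajectory that goes from rest to rest in a short time and leaves nothing in the memory. While it is large, $\partial_yg$ is tiny, and an ordinary control of the heat equation can be added to it almost without being recorded. To erase the record of the large trajectory itself, we follow it by copies of itself with opposite signs and then repeat the operation. For a constant kernel each round doubles the duration and turns an error $E$ into $E^\beta$. A pulse of duration $l$ has size $e^{C/l}$, so the total duration tends to zero when $2\beta<1$. The sign pattern is Prouhet's \cite{AS}, and the recursion is modelled on concatenated pulse sequences in quantum control \cite{KL}. Masking a nonlinearity by a large signal is akin to dithering \cite{ZS}. We do not claim that our exponents are optimal.

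Section \ref{sec2} contains the hypotheses, and Section \ref{sec3} the control lemmas for the heat operator. The closed trajectory is constructed in Section \ref{sec4} and applied in Section \ref{sec5}. The last section treats the even case and lists open problems.

\section{Formulation of the Problem}\label{sec2}

Let $S(t)$ be the Dirichlet heat semigroup on $\Omega$. We write $\|\cdot\|_2$ for $L^2$ norms and $\|\cdot\|$ for $L^\infty$ norms, in $x$ or in $(t,x)$. Equations in $\Omega$ carry the Dirichlet condition and are understood in the mild sense. The variable $x$ is often omitted from the nonlinearities, which are measurable in $x$. The following hypotheses are uniform in $x$.

\begin{itemize}
\item[(H1)] $f_0(x,\cdot)$ is odd and globally Lipschitz. The function $f$ is continuous, and $|f(t,y,u)|\le\rho(|y|)$ for some nondecreasing function $\rho$.
\item[(H2)] $g=g_0+g_1$, where $g_0(x,\cdot)$ is odd and locally Lipschitz, and $g_1$ is bounded and continuous in $y$. The kernel $M$ is bounded and measurable, and $M(t,s)=k(t-s)$ when $s<t$ are both close to $T$. Moreover, one of the following holds.
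\begin{itemize}
\item[(a)] $p(d/dt)k=0$ on $\R$ for a real polynomial $p$ of degree $m\ge1$ with $p(0)=0$, and
\[
|\partial_yg_0(x,y)|\le C(1+|y|)^{\beta-1}\quad\text{for some }0<\beta<2^{-m}.
\]
\item[(b)] $k$ is $C^\infty$ near $0$, and $|\partial_yg_0(x,y)|\le C(1+|y|)^{-1}\log^q(2+|y|)$ for some $q\ge0$.
\end{itemize}
\end{itemize}
In (a), constant kernels have $m=1$ and exponential kernels have $m=2$. The bound in (a) implies that $g_0$ is globally Lipschitz and that
\begin{equation}\label{holder}
|g_0(y)-g_0(y')|\le C|y-y'|^\beta .
\end{equation}

\begin{df}
A \emph{trajectory} of \eqref{sys} is a pair $(y,u)$ of bounded measurable functions that satisfies the last two lines of \eqref{sys} and
\[
y(t)=S(t-s_i)y(s_i)+\int_{s_i}^tS(t-s)R(s)\,ds,\qquad s_i\le t\le t_{i+1},
\]
where $R$ is the right-hand side of the first equation. The system is \emph{approximately controllable} if, for every history $h$ that admits a trajectory, the final states $y(T)$ of the trajectories with history $h$ are dense in $L^2(\Omega)$.
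\end{df}

Thus all that we require of the implicit impulse relations is the existence of one trajectory. After any time $T_0>\max(s_N,T-r_0)$, a trajectory can be continued up to $T$ with any other bounded control. Indeed, $f$ is then a known bounded function, and the other terms are continuous in $y$ with at most linear growth, so Schauder's theorem applies. The continuation is unique if $g_1$ is Lipschitz.

Let $\phi$ be the first Dirichlet eigenfunction, with $0<\phi\le1$ and $\max\phi=1$. By Hopf's lemma it is comparable to the distance to $\partial\Omega$. Suppose that a bounded solution $z$ starts from zero and that $|z_t-\Delta z|\le C_1|z|+D$ on an interval of length $s\le1$. Gronwall's lemma and comparison with $(-\Delta)^{-1}1$ give
\begin{equation}\label{basic}
|z|\le CsD\qquad\text{and}\qquad |z|\le CD\phi .
\end{equation}

\section{Controllability Lemmas for the Heat Operator}\label{sec3}

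The tools in this section are classical. We record them with the dependence on the time that will be needed.

\begin{lem}\label{reg}
Let $O'\Subset O\subset\R^d$ be open and $0<L\le T+1$. Suppose that $z_t-\Delta z=F\in L^2((0,L)\times\Omega)$, $z(0)=0$, and
\[
|F(t,x)|\le D+C_1|z(t,x)|+C_1\int_0^L|z(s,x)|\,ds\qquad\text{for }x\in O\cap\Omega .
\]
Then on $[0,L]\times(O'\cap\Omega)$ the function $z$ is continuous and
\[
|z|+|\nabla z|\le C\big(D+\|z\|_{L^2((0,L)\times(O\cap\Omega))}\big),
\]
with $C$ independent of $L$ and $D$.
\end{lem}

\begin{proof}
Extend $z$ and $F$ by zero to negative times, so as to work on a time interval of fixed length. An $L^\nu$ bound for $z$ on a cylinder over a subset of $O\cap\Omega$ gives one for $F$. The interior and boundary estimates of \cite[Ch.~IV]{LSU} then bound $z$ in $W^{2,1}_\nu$ on a smaller cylinder, and the parabolic Sobolev embedding improves $\nu$. Starting from $\nu=2$, we reach $\nu>d+2$ in finitely many steps.
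\end{proof}

The next lemma allows an integral over the \emph{future}. As in \cite{BK}, this integral is absorbed because the Carleman weight is monotone in the right direction.

\begin{lem}\label{solve}
For each $C_1$ there are $C,L_0>0$ with the following property. Let $L\le L_0$, and let $\cN$ be a map of $L^2((0,L)\times\Omega)$ into itself such that
\begin{equation}\label{lip}
|\cN z-\cN z'|(t,x)\le C_1|z-z'|(t,x)+C_1\one_{\{t>L/2\}}\int_t^L|z-z'|(s,x)\,ds .
\end{equation}
Suppose that $\cN0$ is bounded and vanishes for $t\notin[L/6,5L/6]$. Then there are $z$ and $v$ with
\[
z_t-\Delta z=\cN z+\one_\theta v,\qquad z(0)=z(L)=0,\qquad \|v\|+\|z/\phi\|\le e^{C/L}\|\cN0\| .
\]
\end{lem}

\begin{proof}
Fix a ball $\theta_0\Subset\theta$. We use the Carleman inequality of Fursikov and Imanuvilov \cite{FI}, in the form of \cite[Lemma 1.3]{FG} with the parameter $s$ equal to a fixed multiple of $L$. It provides a continuous function $\psi>0$ on $\overline\Omega$ and a constant $C$, independent of $L\le1$, such that
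\[
\iint W^{-2}\lambda^3\zeta^2\le C\iint W^{-2}|\zeta_t+\Delta\zeta|^2+C\iint_{(0,L)\times\theta_0}W^{-2}\lambda^3\zeta^2
\]
for all $\zeta\in C^2([0,L]\times\overline\Omega)$ vanishing on $\partial\Omega$. Here $\lambda(t)=L/(t(L-t))$ and $W=e^{\psi\lambda}$. Since $\lambda\ge4/L$ and $W^{-2}\lambda^3\le C$, we obtain
\[
\Big|\iint F\zeta\Big|\le CL^{3/2}\|WF\|_2\,\big(\|W^{-1}(\zeta_t+\Delta\zeta)\|_2+\|\one_{\theta_0}\zeta\|_2\big).
\]
The Riesz theorem gives a linear map $F\mapsto(z,v)$ with $\|Wz\|_2+\|v\|_2\le CL^{3/2}\|WF\|_2$ and
\[
-\iint z(\zeta_t+\Delta\zeta)=\iint(F+\one_{\theta_0}v)\zeta\qquad\text{for all such }\zeta.
\]
This identity says that $z_t-\Delta z=F+\one_{\theta_0}v$ and $z(0)=z(L)=0$.

We have $W(t,x)\le W(s,x)$ for $L/2\le t\le s$. Hence $\cN$ is Lipschitz for the norm $\|W\cdot\|_2$, with constant at most $2C_1$. Also $\|W\cN0\|_2\le e^{C/L}\|\cN0\|$. For small $L$, the contraction principle gives a solution with $F=\cN z$ and $\|z\|_2\le e^{C/L}\|\cN0\|$.

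Take a smooth $\chi$ that vanishes near $\overline{\theta_0}$, with $1-\chi\in C_c^\infty(\theta)$. By Lemma \ref{reg}, $|z|+|\nabla z|\le e^{C/L}\|\cN0\|$ on the support of $\chi$. In particular $|\chi z|\le e^{C/L}\|\cN0\|\phi$. The function
\[
(\partial_t-\Delta)(\chi z)-\cN(\chi z)=\chi\cN z-\cN(\chi z)-2\nabla\chi\cdot\nabla z-z\Delta\chi
\]
is bounded by $e^{C/L}\|\cN0\|$, and by \eqref{lip} it vanishes outside $\theta$. We take it as the control and $\chi z$ as the state.
\end{proof}

\begin{lem}\label{join}
Let $\mathfrak n(t,x,z)$ be $C_1$-Lipschitz in $z$, with $\mathfrak n(t,x,0)=0$. Let $z_0,z_1$ be bounded solutions of $z_t-\Delta z=\mathfrak n(z)$ on $[a,a+l]$. If $l\le L_0$, there is a solution of $z_t-\Delta z=\mathfrak n(z)+\one_\theta v$ with $z(a)=z_0(a)$ and $z(a+l)=z_1(a+l)$, of the form $z=z^\flat+z^\sharp$ with
\[
|z^\flat|\le\max(|z_0|,|z_1|),\qquad \|v\|+\|z^\sharp/\phi\|\le e^{c_0/l}\|z_0-z_1\| .
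\]
The constant $c_0$ depends only on $C_1$, $\Omega$ and $\theta$.
\end{lem}

\begin{proof}
Let $\chi(t)$ increase from $0$ to $1$ in the middle third of the interval, with $|\chi'|\le C/l$, and put $z^\flat=(1-\chi)z_0+\chi z_1$. Apply Lemma \ref{solve} to
\[
\cN z=\mathfrak n(z^\flat+z)-(1-\chi)\mathfrak n(z_0)-\chi\mathfrak n(z_1)-\chi'(z_1-z_0).
\]
The function $\cN0$ is supported in the middle third and is bounded by $Cl^{-1}\|z_0-z_1\|$.
\end{proof}

We shall say that this solution \emph{joins} $z_0$ to $z_1$. From now on $c_0$ is the constant that corresponds to the Lipschitz constant of $f_0$.

\section{A Closed Trajectory that Leaves no Memory}\label{sec4}

Throughout this section we assume (H1) and (H2)(a), and we write $\cL Y=Y_t-\Delta Y-f_0(Y)$. Fix $\vartheta\in(0,1)$ such that
\[
\Lambda:=\beta^{\vartheta-1}>2^m ,
\]
which is possible because $\beta<2^{-m}$. Put $J=2^m-1$, and define the Thue--Morse signs $e_i=\pm1$ by
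\[
\sum_{i=0}^Je_iX^i=\prod_{j=0}^{m-1}(1-X^{2^j}).
\]

\begin{lem}\label{times}
For every sufficiently small $\tau>0$ there are times $0=\sigma_0<\dots<\sigma_J$ with $\sigma_{i+1}-\sigma_i\ge\tau$ and $\sigma_J+\tau\le\Lambda\tau$, such that
\begin{equation}\label{cancel}
\sum_{i=0}^Je_i\,k(t-\sigma_i)=0\qquad\text{for all }t\in\R .
\end{equation}
\end{lem}

\begin{proof}
The functions $s\mapsto k(t-s)$ belong to $\ker p(-d/ds)$. This space has a basis $v_j(s)=s^j+O(s^m)$, $0\le j<m$, and $v_0=1$ since $p(0)=0$. The functions
\[
\Psi_j(\kappa,x_0,\dots,x_J)=\sum_ie_i\,\kappa^{-j}v_j(\kappa x_i)
\]
extend analytically to $\kappa=0$, with value $\sum_ie_ix_i^j$. This value is zero at $x_i=i$, because $\sum e_iX^i$ has a zero of order $m$ at $X=1$. Moreover $\Psi_0\equiv0$. At the same point, the Jacobian of $(\Psi_1,\dots,\Psi_{m-1})$ with respect to $(x_1,\dots,x_{m-1})$ is $(je_ii^{j-1})$, an invertible matrix of Vandermonde type.

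Keeping the other $x_i$ equal to $i$, the implicit function theorem gives a common zero $x_i(\kappa)=i+O(\kappa)$. (For $m=1$ there is nothing to solve.) Take $\kappa=2^{-m}\Lambda\tau$ and $\sigma_i=\kappa x_i(\kappa)$. The gaps are $\kappa(1+O(\kappa))\ge\tau$, and $\sigma_J+\tau\le2^m\kappa=\Lambda\tau$.
\end{proof}

\begin{prop}\label{loop}
There is a constant $C$ such that, for every small $l>0$, one can find a time $\tau\le Cl^{\vartheta}$, an interval $I\subset[0,\tau]$ of length $l$, and bounded functions $Y,U,F$ with the following properties.
\begin{itemize}
\item[(i)] $\cL Y=\one_\theta U+\int_0^tk(t-s)g_0(Y(s))\,ds-F$ on $(0,\tau)$, and $\|F\|\le C$.
\item[(ii)] $Y(0)=Y(\tau)=0$ and $\|Y\|\le e^{C/l}$.
\item[(iii)] $\int_0^\tau k(t-s)g_0(Y(s))\,ds=0$ for all $t\in\R$.
\item[(iv)] On $I\times\Omega$ we have $|g_0(Y+z)-g_0(Y)|\le1$ whenever $|z|\le e^{(c_0+1)/l}\phi$.
\end{itemize}
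\end{prop}

\begin{proof}
Call $(Y,U)$ a \emph{pulse of length $\tau$} if $Y$, $U$ and $\cL Y$ are bounded on $\R\times\Omega$ and vanish for $t\notin[0,\tau]$. In particular $Y(0)=Y(\tau)=0$. We measure its error in an equation in which the memory is replaced by an integral over the future. That is, we define the \emph{residual}, on the whole time axis, by
\[
F=\cK g_0(Y)+\one_\theta U-\cL Y,\qquad \cK\Gamma(t)=-\int_t^\infty k(t-s)\Gamma(s)\,ds .
\]
For $t<0$, $F$ is the memory that would have to be present in advance for the pulse to end at rest. If (iii) holds, $\cK g_0(Y)$ equals the true memory term.

\smallskip
\emph{Step 1: the first pulse.} Let $A\ge1$; it will be chosen at the end of this step. Let $H^*$ solve $\cL H^*=0$ with $H^*(0)=A\phi$. By comparison,
\[
Ae^{-Ct}\phi\le H^*\le Ae^{Ct}\phi.
\]
Using Lemma \ref{join}, let $H$ join $0$ to $H^*$ on $[0,l]$, equal $H^*$ on $[l,4l]$, join $H^*$ to $0$ on $[4l,5l]$, and vanish elsewhere. Then $\cL H$ is bounded and supported in $\theta$, and $\|H\|\le Ae^{C/l}$.

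Apply Lemma \ref{solve} with $L=6l$ and
\[
\cN z=f_0(H+z)-f_0(H)+\one_{\{t>3l\}}\cK g_0(H+z),
\]
where $z$ is extended by zero. The function $\cN0$ is supported in $[3l,5l]$ and is bounded by $C\|H\|^\beta$. We obtain a pulse $Y_0=H+z$ of length $\tau_0=6l$, with residual $F_0=\one_{\{t<3l\}}\cK g_0(Y_0)$. For a constant $c_1>0$ independent of $A$ and $l$,
\[
|z|\le E_0\phi,\qquad |F_0|\le E_0\ \text{ for }t>-1,\qquad\text{where } E_0:=A^\beta e^{c_1/l}.
\]

Since $\beta<1/2$, we may define $A$ by $A^{1-2\beta}=e^{(c_0+c_1+2)/l}$. Then
\[
B:=E_0\,e^{(c_0+1)/l}=e^{-1/l}A^{1-\beta}.
\]
If $|Y|\ge A\phi/4$ and $|w|\le B\phi$, the segment from $Y$ to $Y+w$ stays at distance at least $A\phi/8$ from zero. In that case (H2)(a) gives
\begin{equation}\label{hide}
|g_0(Y+w)-g_0(Y)|\le C(A\phi)^{\beta-1}B\phi\le Ce^{-1/l}.
\end{equation}

\smallskip
\emph{Step 2: the echo.} Given a pulse of small length $\tau$, take the times of Lemma \ref{times} and put
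\[
\widetilde Y(t)=\sum_ie_iY(t-\sigma_i).
\]
Define $\widetilde U$ and $\widetilde F$ in the same way. The copies of $Y$ do not overlap, and $f_0$ and $g_0$ are odd, so both nonlinearities commute with this operation. Hence $(\widetilde Y,\widetilde U)$ is a pulse of length $\Lambda\tau$ with residual $\widetilde F$. By \eqref{cancel},
\begin{equation}\label{echo}
\int_\R k(t-s)g_0(\widetilde Y(s))\,ds=\int_\R\sum_ie_ik(t-s-\sigma_i)\,g_0(Y(s))\,ds=0
\end{equation}
for all $t$. In particular, $\widetilde F=0$ for $t<0$.

\smallskip
\emph{Step 3: the iteration.} Let $n$ be the least integer with $\beta^n\le l$, and put $\tau_j=6l\Lambda^j$ and $E_j=E_0^{\beta^j}\ge1$. Since $\Lambda^{n-1}\le l^{\vartheta-1}$ and $\log E_0\le C/l$, we have
\begin{equation}\label{budget}
n\le C\log(1/l),\qquad \tau_{n+1}\le6\Lambda^2l^\vartheta,\qquad E_n\le C .
\end{equation}
We claim that for $0\le j\le n$ there are a pulse $(Y_j,U_j)$ of length $\tau_j$, with residual $F_j$, and an interval $I_j=[a_j,a_j+l]\subset[0,\tau_j]$ such that
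\begin{equation}\label{ind}
\begin{gathered}
|F_j|\le E_j\ \text{ for }t>-1,\qquad |F_j|\le je^{-1/l}\ \text{ for }t>a_j,\\
|Y_j|\ge(\tfrac12-je^{-1/l})A\phi\ \text{ on }I_j,\qquad \|Y_j\|\le\|Y_0\|+jA .
\end{gathered}
\end{equation}
For $j=0$ this follows from Step 1, with $a_0=3l$.

Assume \eqref{ind} for some $j<n$. Form the echo $\widetilde Y_j$ and put $a_{j+1}=a_j+\sigma_J$. For $t>a_{j+1}$ only the last copy contributes to $\widetilde Y_j$ and to $\widetilde F_j$, because $Y_j$ and $F_j$ vanish after time $\tau_j$. Thus $\widetilde Y_j$ satisfies on $I_{j+1}$ the lower bound that $Y_j$ satisfies on $I_j$, and
\[
\widetilde F_j=0\ \text{ for }t<0,\qquad |\widetilde F_j|\le2^mE_j\ \text{ for }t>0,\qquad |\widetilde F_j|\le je^{-1/l}\ \text{ for }t>a_{j+1}.
\]
Set $\mathfrak n(w)=f_0(\widetilde Y_j+w)-f_0(\widetilde Y_j)$, and solve
\[
\partial_tw_0-\Delta w_0=\mathfrak n(w_0)+\one_{(0,a_{j+1})}\widetilde F_j,\qquad w_0(0)=0 .
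\]
By \eqref{basic}, $|w_0|\le CE_j\phi$ on $[0,\tau_{j+1}]$. Let $w$ equal $w_0$ on $[0,a_{j+1}]$, join $w_0$ to $0$ on $I_{j+1}$ by means of a control $v$, and vanish elsewhere. By Lemma \ref{join},
\[
|w|\le CE_j\ \text{ outside }I_{j+1},\qquad |w|\le CE_je^{c_0/l}\phi\le B\phi\ \text{ everywhere}.
\]
The pulse $Y_{j+1}=\widetilde Y_j+w$, $U_{j+1}=\widetilde U_j+v$ has residual
\[
F_{j+1}=\one_{\{t>a_{j+1}\}}\widetilde F_j+\cK\big(g_0(\widetilde Y_j+w)-g_0(\widetilde Y_j)\big).
\]
Here we used that $\widetilde F_j=0$ for $t<0$.

The difference inside $\cK$ is at most $CE_j^\beta$ on $(0,a_{j+1})$ by \eqref{holder}. It is at most $Ce^{-1/l}$ on $I_{j+1}$ by \eqref{hide}, and it vanishes elsewhere. Therefore, for $l$ small independently of $j$,
\[
|F_{j+1}|\le
\begin{cases}
(j+Cl)e^{-1/l}\le(j+1)e^{-1/l}\le1,&t>a_{j+1},\\
C\tau_{j+1}E_j^\beta+Cle^{-1/l}\le E_j^\beta=E_{j+1},&-1<t<a_{j+1}.
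\end{cases}
\]
The other two bounds in \eqref{ind} follow from $B\le e^{-1/l}A$. This proves the claim.

\smallskip
\emph{Step 4: conclusion.} Let $(Y,U,F)$ be the echo of $(Y_n,U_n,F_n)$, let $\tau=\tau_{n+1}$, and let $I=I_n+\sigma_J$. Property (iii) is \eqref{echo}. It implies $\cK g_0(Y)(t)=\int_0^tk(t-s)g_0(Y(s))\,ds$, and so (i) follows from $\|F\|\le2^mE_n$ and \eqref{budget}. Property (ii) follows from \eqref{ind}, and (iv) from \eqref{ind} and \eqref{hide}.
\end{proof}

\section{Approximate Controllability of the Semilinear System}\label{sec5}

We first show that the state can be moved in a short time while the memory is left almost unchanged.

\begin{prop}\label{transfer}
Assume {\rm(H1)} and {\rm(H2)}, and let $D\ge1$. There are a constant $C$ and arbitrarily small times $\tau$ with the following property. If $\|y_*\|,\|y_1\|\le D$, there is a bounded control $u$ such that, for every $Q$ with $\|Q\|\le D$, every bounded solution of
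\[
\cL y=\one_\theta u+\int_0^tk(t-s)g(y(s))\,ds+Q,\qquad y(0)=y_*,
\]
satisfies
\begin{equation}\label{tr}
\|y(\tau)-S(\tau)y_1\|+\Big\|\int_0^\tau k(\tau-s)g(y(s))\,ds\Big\|\le C\tau .
\end{equation}
\end{prop}

\begin{proof}
In case (a), take $\tau,I,Y,U,F$ from Proposition \ref{loop}.

In case (b), choose an integer $m\ge2q+2$ and let $k_m$ be the Taylor polynomial of $k$ at $0$ of degree $m-1$. The pair $(k_m,g_0)$ satisfies (a) with $p(X)=X^m$ and $\beta=5^{-m}$, and we apply Proposition \ref{loop} to it with $\vartheta=1/2$. On $[0,\tau]$ we have $|k-k_m|\le Cl^{m/2}$, while $|g_0(Y)|\le Cl^{-q-1}$ by (ii). So replacing $k_m$ by $k$ changes the memory of $Y$ by $O(\tau)$, and we absorb this change into $F$.

In both cases (i), (ii) and (iv) now hold for $k$, and
\begin{equation}\label{mom}
\Big\|\int_0^\tau k(\tau-s)g_0(Y(s))\,ds\Big\|\le C\tau .
\end{equation}

Put $\mathfrak n(z)=f_0(Y+z)-f_0(Y)$. Let $z_0$ and $z_1$ solve $z_t-\Delta z=\mathfrak n(z)$ on $[0,\tau]$ with initial values $y_*$ and $y_1$. They are bounded by $CD$, and $\|z_1(\tau)-S(\tau)y_1\|\le C\tau$. Let $z$ equal $z_0$ before $I$, join $z_0$ to $z_1$ on $I$ with a control $v$, and equal $z_1$ after $I$.

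On $I$ we have $z=z^\flat+z^\sharp$, with $|z^\flat|\le C$ and, for small $l$, $|z^\sharp|\le e^{(c_0+1)/l}\phi$. By (iv) and the Lipschitz continuity of $g_0$,
\[
|g_0(Y+z)-g_0(Y)|\le C\qquad\text{on }(0,\tau)\times\Omega,
\]
with $C$ independent of $l$.

Take $u=U+v$ and set $w=y-Y-z$. Then $w(0)=0$ and
\[
w_t-\Delta w=f_0(y)-f_0(Y+z)+F+Q+\int_0^tk(t-s)\big[g(y)-g_0(Y)\big](s)\,ds .
\]
The bracket is bounded by $C+C|w|$. Hence $\|w\|\le C\tau(1+\|w\|)$, which gives $\|w\|\le C\tau$ for small $\tau$. Since $y(\tau)=z_1(\tau)+w(\tau)$, the first term of \eqref{tr} is $O(\tau)$. The second term is $O(\tau)$ by \eqref{mom} and the bound on the bracket.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Assume {\rm(H1)} and {\rm(H2)}. Then \eqref{sys} with $r=0$ is approximately controllable on $[0,T]$.

More precisely, let $(\bar y,\bar u)$ be a trajectory, $y_1\in L^2(\Omega)$ and $\varepsilon>0$. There are an arbitrarily small $\tau>0$ and a bounded control $u$, equal to $\bar u$ up to time $T-\tau$, such that every trajectory $(y,u)$ with $y=\bar y$ up to time $T-\tau$ satisfies $\|y(T)-y_1\|_2<\varepsilon$. If $y_1$ is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$, the same holds in the uniform norm.
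\end{thm}

\begin{proof}
By density we may assume that $y_1$ is bounded. Let $\tau<\min(r_0,T-s_N)$ be so small that $M(t,s)=k(t-s)$ for $T-\tau<s<t<T$. After a translation of time, the system on $(T-\tau,T)$ is that of Proposition \ref{transfer}, with $y_*=\bar y(T-\tau)$ and
\[
Q(t)=\int_0^{T-\tau}M(t,s)g(\bar y(s))\,ds+f(t,\bar y(t-r_0),u(t)).
\]
Both $y_*$ and $Q$ are bounded independently of $\tau$ and $u$. We obtain $\|y(T)-S(\tau)y_1\|\le C\tau$ for arbitrarily small $\tau$. Finally, $S(\tau)y_1\to y_1$ in $L^2(\Omega)$, and the convergence is uniform if $y_1$ is continuous and vanishes on the boundary.
\end{proof}

\begin{rmq}
The large part $U$ of the control can be fixed in advance. It depends on the history, the impulses, $f$, $g_1$ and the target only through the choice of $l$.
\end{rmq}

For an exponential kernel, the system is a heat equation coupled to the ordinary differential equation $P_t=-\mu P+g(y)$, where
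\[
P(t)=\int_0^te^{-\mu(t-s)}g(y(s))\,ds .
\]
The second estimate in \eqref{tr} allows us to control both components.

\begin{thm}\label{full}
Let $r=0$ and $M(t,s)=e^{-\mu(t-s)}$ with $\mu\in\R$. Assume {\rm(H1)} and {\rm(H2)}, and suppose that $g$ is unbounded and independent of $x$. Then, for every history that admits a trajectory, the reachable pairs $(y(T),P(T))$ are dense in $L^2(\Omega)\times L^2(\Omega)$.
\end{thm}

\begin{proof}
Let $(y_1,P_1)$ be a bounded target and let $\varepsilon>0$. Follow the given trajectory up to a fixed time $T_0\in(\max(s_N,T-r_0),T)$. After that time, $f$ is bounded independently of the control. Since $g$ is continuous, unbounded, and odd up to a bounded term, it maps $\R$ onto $\R$. So there is a simple function $\eta$ such that
\[
P_2:=e^{-\mu(T-T_0)}P(T_0)+g(\eta)\int_{T_0}^Te^{-\mu(T-s)}\,ds\quad\text{satisfies}\quad\|P_2-P_1\|_2<\varepsilon .
\]
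Divide $[T_0,T]$ into $n$ equal intervals, and take $\tau\le n^{-2}$ as in Proposition \ref{transfer}. Apply that proposition at the start of each interval with target $\eta$, and on $[T-\tau,T]$ with target $y_1$. At all other times, which we call free, put $u=0$. In a transfer that starts at time $t_*$, the forcing is $Q=f+e^{-\mu(t-t_*)}P(t_*)$.

We check that one value of $D$ serves for all transfers. Let $Z(t)=\max(1+\|\eta\|+\|y_1\|,\|y(t)\|,\|P(t)\|)$. Over a free interval of length $s$, Gronwall's lemma shows that $Z$ grows at most by a factor $e^{Cs}$, with $C$ independent of $D$. Across a transfer it grows at most by a factor $1+C_D\tau$, by \eqref{tr}. Choose $D$ so large that the proposition applies whenever $Z\le2e^{CT}Z(T_0)$. For large $n$ we have $(1+C_D\tau)^{n+1}\le2$, so this bound holds inductively at all free times and at the start of every transfer.

At each free time, therefore, $y(t)=S(s)\eta+O(1/n)$ for some $s\le T/n$. Hence $g(y(t))\to g(\eta)$ in $L^2(\Omega)$, uniformly over the free times. The transfers have total length $O(1/n)$, and by \eqref{tr} they contribute $O(1/n)$ to $P(T)$. Thus $P(T)\to P_2$ and $y(T)\to y_1$ in $L^2(\Omega)$ as $n\to\infty$.
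\end{proof}

\section{The Role of Oddness and the Cost of a Small Delay}

Suppose now that $\Omega\setminus\overline\theta\ne\emptyset$. Fix $0<\beta<1/2$, and put
\[
b(x)=2+\sum_{j\ge1}j^{-2}\cos(2^jx_1),\qquad \gamma_{\rm odd}(y)=y(1+y^2)^{(\beta-1)/2},\qquad\gamma_{\rm even}=|\gamma_{\rm odd}| .
\]
The coefficient $b$ is positive and continuous. Both nonlinearities are Lipschitz and satisfy the derivative bound in (H2)(a). For $r\ge0$ and $u\in L^2((0,T)\times\theta)$, consider the unique solution of
\begin{equation}\label{model}
y_t-\Delta y=\one_\theta u+b(x)\int_0^t\gamma(y(s-r))\,ds,\qquad y=0\ \text{ for }t\le0 .
\end{equation}

\begin{thm}\label{parity}
{\rm(i)} Let $\gamma=\gamma_{\rm odd}$. For every $y_1\in L^2(\Omega)$ and $\varepsilon>0$, a single control gives $\|y(T)-y_1\|_2<\varepsilon$ for all sufficiently small $r\ge0$.

{\rm(ii)} Let $\gamma=\gamma_{\rm even}$. There are $y_1\in C_c^\infty(\Omega)$ and $c,C>0$ such that the cost
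\[
\mathcal C(r)=\inf\{\|u\|_2:\ \|y(T)-y_1\|_2\le1\}
\]
satisfies $\mathcal C(0)=\infty$ and $e^{c/r}\le\mathcal C(r)\le e^{C/r}$ for all small $r>0$.
\end{thm}

The mechanism in (ii) is that a large excursion of the state stores a large multiple of the rough function $b$ in the memory, and the smooth effect of a distant control cannot remove it. Put
\[
\alpha=\frac{\beta}{8+d},\qquad \nu=\frac{\alpha\beta}{16},\qquad \cA(x)=\max_{0\le t\le T-r}|y(t,x)| .
\]
By Lemma \ref{reg}, $y$ and $\cA$ are continuous away from $\overline\theta$. The constants below do not depend on $u$ or on $r\in[0,\min(1,T/2)]$.

\begin{lem}\label{ripple}
Let $\gamma=\gamma_{\rm even}$ and $\|y(T)\|_2\le3$. Let $A=\cA(x_0)>0$ and $\varrho=A^{-\nu}$. Suppose that $B(x_0,\varrho)\subset\Omega\setminus\overline\theta$, that $\cA\le2^{1/\nu}A$ on this ball, and that
\begin{equation}\label{late}
|y|\le\exp(A^{\alpha/4})\qquad\text{on }[0,T]\times B(x_0,\varrho/2).
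\end{equation}
Then $A\le C$.
\end{lem}

\begin{proof}
We may assume that $A$ is large. Let $w$ solve the heat equation in $\R^d$, with zero initial value, whose source is the memory term of \eqref{model} restricted to $B(x_0,\varrho)$. This source vanishes at $t=0$, and both it and its time derivative are $O(A^\beta)$ up to time $T$. Hence
\[
|w|+|\nabla w|+|w_t|+|\nabla w_t|\le CA^\beta .
\]
The function $H=y-w$, extended by zero to $t<0$, is caloric in $B(x_0,\varrho)$. The interior estimates for $H$ give $|\nabla y|\le CA/\varrho$ and $|y_t|\le CA/\varrho^2$ on $B(x_0,\varrho/2)$ for $t\le T-r$. In particular $|y(t,x_0)|\ge A/2$ on a subinterval of $(0,T-r)$ of length $c\varrho^2$.

Put $\delta=A^{-\alpha}$ and $\Gamma(x)=\int_0^{T-r}\gamma(y(t,x))\,dt$. Since $\gamma$ is nonnegative and $\beta$-H\"older,
\[
\Gamma(x_0)\ge cA^{\beta-2\nu},\qquad |\Gamma-\Gamma(x_0)|\le C(A\delta/\varrho)^\beta\le CA^{\beta-15\nu}\ \text{ on }B(x_0,\delta).
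\]
At time $T$ we have, in the sense of distributions in $B(x_0,\varrho)$,
\begin{equation}\label{atT}
b\,\Gamma=w_t(T)-\Delta y(T)+\Delta H(T).
\end{equation}
Fix a Gevrey function $\chi$ supported in the unit ball, with $\int\chi=1$ and $|\partial_1^j\chi|\le C^{j+1}(j!)^2$. Choose $\xi=2^n\in[\delta^{-2},2\delta^{-2})$, so that $\xi\delta\ge A^\alpha$. We test \eqref{atT} against
\[
\zeta(x)=\delta^{-d}\chi((x-x_0)/\delta)\,e^{-i\xi x_1}.
\]
All frequencies of $b$ other than $\xi$ lie at distance at least $\xi/2$ from $\xi$. So $\int b\zeta=(2n^2)^{-1}+O(A^{-\alpha})$, where $n\le C\log A$. One integration by parts and the Cauchy--Schwarz inequality give, respectively,
\[
\Big|\int w_t(T)\zeta\Big|\le CA^{\beta-\alpha},\qquad \Big|\int y(T)\Delta\zeta\Big|\le C\xi^2\delta^{-d/2}\le CA^{\beta/2}.
\]
By \eqref{late} and the analyticity of caloric functions in space,
\[
|\partial_1^j\Delta H(T)|\le C^{j+1}j!\,\varrho^{-j-2}\exp(A^{\alpha/4})\qquad\text{on }B(x_0,\delta).
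\]
Integrating by parts $j$ times and optimizing in $j$, we get
\[
\Big|\int\Delta H(T)\zeta\Big|\le C\varrho^{-2}e^{A^{\alpha/4}}\inf_{j\ge1}\Big(\frac{Cj^2}{\xi\delta}\Big)^j\le C\varrho^{-2}e^{A^{\alpha/4}-cA^{\alpha/2}}\le C .
\]
Altogether,
\[
cA^{\beta-2\nu}(\log A)^{-2}\le C\big(A^{\beta-15\nu}+A^{\beta-\alpha}+A^{\beta/2}\big).
\]
Since $2\nu<\min(15\nu,\alpha,\beta/2)$, this bounds $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{parity}]
(i) Take the control given by Theorem \ref{main} for $r=0$, and let $y^r$ be the solution with this control and delay $r$. By Gronwall's lemma,
\[
\|y^r(T)-y^0(T)\|_2\le C\int_0^T\|y^0(s-r)-y^0(s)\|_2\,ds\longrightarrow0\qquad(r\to0).
\]

(ii) The upper bound holds for any bounded target, by the argument of \cite{LZED}. If $u=0$ before time $T-r$, the memory vanishes up to time $T$. By Lemma \ref{join}, we can then reach $S(r)y_1$ at cost $e^{C/r}$.

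For the lower bound, fix concentric balls $B_6\Subset\dots\Subset B_1\Subset\Omega\setminus\overline\theta$. Assume that $\|y(T)\|_2\le3$, and that either $r=0$ or $\|u\|_2\le e^{\kappa/r}$, where $\kappa\in(0,1]$ will be chosen small. We claim that
\begin{equation}\label{claim}
|y|\le C\qquad\text{on }[0,T]\times B_5 .
\end{equation}

Two elementary facts will be used. The first is a doubling argument, as in \cite{PQS}. Let $x_0$ maximize $\cA(x)\operatorname{dist}(x,\partial B_i)^{1/\nu}$ on $\overline{B_i}$, and let $A=\cA(x_0)$. If the maximum is at most $2^{1/\nu}$, then $\cA\le C$ on $B_{i+1}$. Otherwise $\varrho=A^{-\nu}<\frac12\operatorname{dist}(x_0,\partial B_i)$. In that case all hypotheses of Lemma \ref{ripple} except possibly \eqref{late} hold, and $\cA\le CA$ on $B_{i+1}$.

The second concerns the last $r>0$ units of time. Suppose that $\cA\le D$ and $\max_{t\le T}|y|\le D'$ on a ball $B(x',s)\subset B_1$, with $D\ge1$. Then
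\begin{equation}\label{propag}
\max_{t\le T}|y(t,x')|\le CD+2dD'e^{-s^2/(4dr)} .
\end{equation}
Indeed, the memory term is $O(D)$ on this ball up to time $T$. On $[T-r,T]$ times the inscribed cube, we may therefore compare $\pm y$ with
\[
D+CD(t-T+r)+2D'e^{\lambda^2(t-T+r)-\lambda s/\sqrt d}\sum_{i=1}^d\cosh\lambda(x_i-x_i'),\qquad\lambda=\frac{s}{2r\sqrt d}.
\]

If $r=0$, condition \eqref{late} is automatic for large $A$, and \eqref{claim} follows from the first fact and Lemma \ref{ripple}.

Let $r>0$. Gronwall's lemma and Lemma \ref{reg} give $|y|\le Ce^{\kappa/r}$ on $[0,T]\times B_1$. Use the first fact in $B_1$. Either \eqref{late} holds and $A\le C$, or it fails and $A\le Cr^{-4/\alpha}$. Thus $\cA\le Cr^{-4/\alpha}$ on $B_2$. If $\kappa$ is small in terms of the gap between $B_3$ and $B_2$, then \eqref{propag} gives
\[
|y|\le Cr^{-4/\alpha}\qquad\text{on }[0,T]\times B_3 .
\]
Now use the first fact in $B_3$, where we may assume $A\ge1$. This time $\varrho\ge cr^{4\nu/\alpha}\ge cr^{1/4}$, so \eqref{propag} gives $|y|\le CA$ on $[0,T]\times B(x_0,\varrho/2)$. Hence \eqref{late} holds if $A$ is large, and Lemma \ref{ripple} shows that $\cA\le C$ on $B_4$. One more application of \eqref{propag} proves \eqref{claim}.

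By \eqref{claim} and Lemma \ref{reg}, $|y(T)|+|\nabla y(T)|\le C$ on $B_6$. Let $0\ne\chi\in C_c^\infty(B_6)$, and let $y_1$ be the multiple of $\chi(x)\cos(jx_1)$ with $\|y_1\|_2=2$. For $j$ large and fixed, an integration by parts gives $|\langle y(T),y_1\rangle|<2$ for all the solutions considered above. On the other hand, $\|y(T)-y_1\|_2\le1$ implies both $\|y(T)\|_2\le3$ and $\langle y(T),y_1\rangle\ge2$. Hence $\mathcal C(0)=\infty$ and $\mathcal C(r)\ge e^{\kappa/r}$.
\end{proof}

\subsection{Open Problem}
For a constant kernel and odd $g$, is $\beta=1/2$ the critical exponent? The restriction enters our proof twice, in the choice of $A$ and in the time count \eqref{budget}. We have neither a proof nor a counterexample for $1/2\le\beta\le1$.

\subsection{Open Problem}
The exact cancellation \eqref{cancel} uses the fact that the translates of $k$ span a space of finite dimension. Does some power growth of an odd $g$ remain admissible for every analytic kernel, or for the weakly singular kernels $(t-s)^{-a}$ with $0<a<1$?

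\subsection{Open Problem}
Damped beam and wave equations with delayed memory are proposed in \cite{LZED}. It would be interesting to know whether the delay can be removed there too, for an odd nonlinearity and a localized control.

\end{document}
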